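# A complexity threshold at Hölder exponent 1/2 for the stable solution of conic generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional generalized equations $y\in f(x)+K$, where $K$ is a closed convex pointed cone and the solution map is pseudo-Hölder with exponent $\alpha$. We ask when an efficient method can be as stable as the problem. For systems of quadratic equations and inequalities with $\alpha\ge 1/2$, we compute a point of residual at most $\varepsilon$ that obeys a stability estimate with the same exponent. The time is polynomial in the input length, $\log(1/\varepsilon)$ and a condition number, without any convexity, rank or inertia assumption. For every rational $\alpha<1/2$ the same task is NP-hard, even for quadratic equations that are stable at every point, and even if the residual only has to be halved. For $\alpha\ge1/2$ and $f$ with a Lipschitz second derivative, we deduce an inexact form of the cubic method of Geoffroy, Hilout and Piétrus that solves only convex and trust-region subproblems. It converges locally with order $3\alpha$, uniformly in $y$.

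**Key words.** Generalized equation, Hölder metric regularity, self-concordant barrier, uniform convergence, NP-hardness.

**AMS subject classification.** 49J53, 65K10, 90C60

## 1 Introduction

Many feasibility problems, including nonlinear equations, inequalities and matrix inequalities, can be written as a generalized equation
$$y\in f(x)+K, \tag{1}$$
where $K$ is a cone and the parameter $y$ represents perturbations of the data.

In what follows, $X=\mathbb R^n$ is Euclidean, $Y=\mathbb R^m$ carries an arbitrary norm, and $K\subset Y$ is a closed convex pointed cone, possibly $\{0\}$. The closed ball of center $x$ and radius $r$ is $B_r(x)$. We put $d(z)=\operatorname{dist}(0,z+K)$ and call $d(f(x)-y)$ the *residual* of $x$. A *quadratic* map is a polynomial map of degree at most two, and $\|\nabla^2f(x)\|=\max_{\|h\|\le1}\|\nabla^2f(x)h^2\|$.

Following Dontchev's work on Newton's method [5], Geoffroy, Hilout and Piétrus [9, 10] studied the iteration
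$$y\in A(x_{k+1},x_k)+K,\qquad A(x',x)=f(x)+\nabla f(x)(x'-x)+\tfrac12\nabla^2f(x)(x'-x)^2, \tag{2}$$
with a general set-valued map in place of $K$. When the solution map is pseudo-Lipschitz, they proved that (2) admits a cubically convergent sequence, from a region independent of small $y$, and that the method inherits a Lipschitz stability estimate.

These results assert that suitable iterates exist. Each iterate must solve a nonconvex quadratic system, and must solve it close to the previous iterate. For (1) in the Lipschitz case, the difficulty can be avoided by using Robinson's Newton method [21], whose subproblems are convex. Second derivatives become necessary at singular solutions, where the linearized system may be infeasible and stability is only of Hölder type.

For $\alpha\in(0,1]$, $\kappa,\delta>0$ and $U\subset X$, consider the property

> $(\mathrm S_\alpha)$ For all $x\in U$ and $\|w\|\le\delta$, there is $x'$ with $f(x)+w\in f(x')+K$ and $\|x'-x\|\le\kappa\|w\|^\alpha$.

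Since $K+K=K$, this holds for a continuous $f$ on some neighborhood $U$ of $x^*$ exactly when $(f+K)^{-1}$ is pseudo-Hölder with exponent $\alpha$ at $(f(x^*),x^*)$. That is, every solution near $x^*$ for a parameter $y_1$ lies within $\kappa\|y_1-y_2\|^\alpha$ of a solution for $y_2$, whenever $y_1,y_2$ are near $f(x^*)$.

For example, $(\mathrm S_{1/2})$ holds on the whole space for the complex equation $z^2=y$. It also holds for
$$-x_1\le y_1,\qquad -x_2\le y_2,\qquad -(x_1-x_2)^2\le y_3$$
with the $\ell_1$ norm and $\delta=1$: add $\|w\|$ to both coordinates and $\|w\|^{1/2}$ to the larger one. At $x=0$ and $y=(0,0,-r)$, the linearized system is infeasible. The gradients also have no common null vector, so the usual search for negative curvature on their null space finds nothing.

To discuss complexity, call *rational system* the following data: a rational quadratic map $f$, a cone $K=\{0\}^{m_1}\times\mathbb R_+^{m-m_1}$, rational $x_0$ and $y$, and positive integers $M\ge\|\nabla^2f\|$ and $\kappa$ written in unary. For such systems $Y$ has the $\ell_1$ norm. Let $r_0$ be the residual of $x_0$.

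A rational exponent $\alpha$ is *tractable* if there are a polynomial $\Pi=\Pi(n,m,M,\kappa)\ge1$ and a polynomial-time algorithm with the following property. Given a rational $\varepsilon>0$ and a rational system that satisfies $r_0\le1/\Pi$ and $(\mathrm S_\alpha)$ with $U=X$, $\delta=1$, the algorithm returns $x$ with
$$d(f(x)-y)\le\varepsilon,\qquad \|x-x_0\|\le\Pi\,r_0^\alpha. \tag{3}$$
The second inequality is the Hölder counterpart of the stability estimate in [10, Theorem 2.1]. Our main result is that, **unless P = NP, an exponent is tractable if and only if $\alpha\ge1/2$.**

Existence results of Hölder type are well developed; see Frankowska [7], Frankowska and Quincampoix [8], and Roubal [22]. From [7] we take the idea that it suffices to make progress against one linear functional at a time while keeping the other components bounded. On the algorithmic side, $p$-factor methods [3] require surjectivity of a factor operator. Levenberg–Marquardt and proximal Newton methods [2, 15] converge superlinearly under Hölder error bounds. Those bounds are weaker than $(\mathrm S_\alpha)$, but the superlinear rates require an exponent above $1/2$.

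Higher-order Newton methods with polynomial work per iteration are known for nondegenerate unconstrained minimization [1]. Under linear constraints, the step of cubic regularization is polynomial with one negative eigenvalue and CLS-hard with two [14]. Finding a second-order descent direction in a cone is NP-hard [17], and barrier methods for nonconvex problems [6, 12] accordingly aim at weak second-order stationarity. We know of no earlier result relating the Hölder exponent of a nonconvex system to its polynomial-time solvability.

We use three known tools: the smoothing of a support function by a barrier [18], trust-region steps in barrier ellipsoids [23], and negative curvature steps for solving equations (see, e.g., [16]). The new observation is that stability under *all* perturbations $y$ forces a descent direction to lie in the barrier ellipsoid, where it can be computed.

Section 2 treats quadratic systems with $\alpha\ge1/2$. Section 3 applies the result to the method (2). Section 4 proves hardness for $\alpha<1/2$. The set-valued part is constant throughout, so variational inequalities are not covered.

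## 2 Stable solution in polynomial time

In this section $\alpha\in[1/2,1]$. The function $d$ is the support function of
$$\Lambda=\{\lambda\mid\|\lambda\|_*\le1,\ \langle\lambda,v\rangle\ge0\ \ \forall v\in K\}.$$
This compact convex set has interior points because $K$ is pointed. Fix a $\nu$-self-concordant barrier $F$ for $\Lambda$, with $\nu\ge1$. One always exists with $\nu=O(m)$ [20]. Set
$$\phi(z)=\max_\lambda\{\langle\lambda,z\rangle-F(\lambda)\},\qquad\|w\|_z=\langle\nabla^2\phi(z)w,w\rangle^{1/2}.$$
We use the following standard facts ([20, Chapter 2], [19, Chapter 5]), in which $\lambda=\nabla\phi(z)$.

- The function $\phi$ is self-concordant on $Y$, with $\nabla F(\lambda)=z$ and $\nabla^2\phi(z)=\nabla^2F(\lambda)^{-1}$.
- The ellipsoid $\{\lambda+\xi\mid\langle\nabla^2F(\lambda)\xi,\xi\rangle\le1\}$ lies in $\Lambda$.
- $\langle\nabla F(\lambda),\lambda'-\lambda\rangle\le\nu$ for all $\lambda'\in\Lambda$.
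- $\phi(z+w)\le\phi(z)+\langle\lambda,w\rangle-t-\ln(1-t)$ if $t=\|w\|_z<1$.

**Lemma 2.1** *Let $z,w\in Y$ and $\lambda=\nabla\phi(z)$.*

*(a) $\langle\lambda,w\rangle+\|w\|_z\le d(w)$. In particular, $\|w\|_z\le\|w\|$ and $\phi(z+w)\le\phi(z)+d(w)$.*

*(b) If $d(z)\ge2\nu$, then $\|\lambda\|_*\ge1/2$.*

*(c) $\phi(z/T)\le\phi(z)+\nu\ln T$ for $T\ge1$.*

*(d) If $\|w\|_z\le1/2$, then $\phi(z+w)\le\phi(z)+\langle\lambda,w\rangle+\|w\|_z^2$.*

**Proof.** The left side of (a) is the maximum of $\langle\cdot,w\rangle$ on the ellipsoid above, and the right side is its maximum on $\Lambda$. The two consequences follow by adding the inequalities for $\pm w$ and by integrating along a segment.

The third fact gives $\langle\lambda,z\rangle\ge d(z)-\nu$. Since $\langle\lambda,z\rangle\le\|\lambda\|_*d(z)$, we obtain (b). The same fact at $tz$ gives $\frac{d}{dt}\phi(tz)\ge-\nu/t$, and (c) follows by integration. Finally, $-t-\ln(1-t)\le t^2$ on $[0,1/2]$, which proves (d). □

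Given $M$ and $\kappa$, define the condition number $\chi$ and two constants by
$$\chi=1+2M\kappa^2,\qquad\gamma=(48\chi)^{-2},\qquad\sigma=\chi\gamma.$$
Then $\gamma\le\sigma\le1/2304$ and $144\sigma^2=\gamma/16$. Let $N$ be the least positive integer with
$$N\gamma>16\nu\big(7+2\ln(2N+2)\big), \tag{4}$$
and let $\Gamma=8N\kappa\sqrt{\gamma/\nu}$. With absolute implied constants,
$$N=O\big(\nu\chi^2\ln(2\nu\chi)\big),\qquad\Gamma=O\big(\kappa\chi\sqrt\nu\,\ln(2\nu\chi)\big). \tag{5}$$

Let $p:X\to Y$ be quadratic, and suppose that its homogeneous part $Q$ of degree two satisfies $\|Q(h)\|\le\sigma\|h\|^2$. At a point $u$, put
$$z=p(u),\qquad J=\nabla p(u),\qquad\lambda=\nabla\phi(z),\qquad\pi(h)=\langle\lambda,Jh+Q(h)\rangle.$$
Consider the trust-region problem
$$\text{minimize }\pi(h)\quad\text{subject to}\quad\|h\|^2+\frac{\|Jh\|_z^2}{16\sigma^2}\le2. \tag{6}$$
We call $h$ an *admissible step* at $u$ if
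$$\|h\|\le2,\qquad\|Jh\|_z\le8\sigma,\qquad\pi(h)\le-\gamma/8. \tag{7}$$

**Lemma 2.2** *(1) Every admissible step satisfies $\phi(p(u+h))\le\phi(p(u))-\gamma/16$.*

*(2) Suppose that $d(p(u))\ge2\nu$, and that for every $w$ with $\|w\|=\gamma$ there is $h\in B_1(0)$ with*
$$d\big(p(u+h)-p(u)-w\big)\le\gamma/4. \tag{8}$$
*Then the optimal value of (6) is at most $-\gamma/4$. In particular, every solution of (6) is admissible.*

**Proof.** For an admissible step, Lemma 2.1(a) gives $\|Jh+Q(h)\|_z\le12\sigma\le1/2$. By Lemma 2.1(d), the change in $\phi$ is at most $-\gamma/8+144\sigma^2=-\gamma/16$.

For (2), Lemma 2.1(b) provides $w$ with $\|w\|=\gamma$ and $\langle\lambda,w\rangle\le-\gamma/2$. Take $h$ as in (8), and put $a=\|Jh+Q(h)-w\|_z$. Lemma 2.1(a) yields
$$\pi(h)\le-\gamma/4-a,\qquad\|Jh\|_z\le a+2\sigma.$$
If $a\le2\sigma$, then $h$ is feasible in (6) and we are done.

Otherwise let $t=2\sigma/a<1$. Then $\|J(th)\|_z\le4\sigma$, so $th$ is feasible, and
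$$\pi(th)=t\pi(h)-t(1-t)\langle\lambda,Q(h)\rangle\le-2\sigma+\sigma/4\le-\gamma/4.\qquad\square$$

The function $\phi$ may be unbounded below, because it rewards slack in the inequalities. The following procedure therefore starts with a convex step that collects most of this reward in advance.

**Halving procedure.** The input is a quadratic map $q$, points $x_0$ and $y$, and a number $r>0$ with $d(q(x_0)-y)\le r$. Put $\mu=r/(4\nu)$ and $\tau=\gamma\mu$. Choose a power of two $\rho\in[\kappa\tau^\alpha,2\kappa\tau^\alpha]$, and set
$$p(u)=\frac{q(x_0+\rho u)-y}{\mu},\qquad\phi_*=\min_{\|h\|\le1}\phi\big(p(0)+\nabla p(0)h\big).$$

1. Find $u_0\in B_2(0)$ with $\phi(p(0)+\nabla p(0)u_0)\le\phi_*+1$.
2. For $j=0,1,\dots$, return $x_0+\rho u_j$ if $d(p(u_j))\le2\nu$. Otherwise add an admissible step to $u_j$ to obtain $u_{j+1}$.

The next proposition requires stability only at one scale, and only approximately. This will allow us to apply it to Taylor polynomials.

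**Proposition 2.1** *Let $\|\nabla^2q\|\le M$, and assume that $r\le1$ or $\alpha=1/2$. Suppose that for all $x\in B_{\Gamma r^\alpha/4}(x_0)$ and $\|w\|=\tau$ there is $x'$ with*
$$\|x'-x\|\le\kappa\tau^\alpha,\qquad d\big(q(x')-q(x)-w\big)\le\tau/4. \tag{9}$$
*Then the procedure stops after fewer than $N$ steps, each obtainable from (6). It returns a point $x^+\in B_{\Gamma r^\alpha/4}(x_0)$ with $d(q(x^+)-y)\le r/2$.*

**Proof.** We have
$$\frac{M\rho^2}{2\mu}\le2M\kappa^2\gamma\,\tau^{2\alpha-1}\le\sigma,\qquad2N\rho\le4N\kappa\Big(\frac\gamma{4\nu}\Big)^{1/2}r^\alpha=\frac{\Gamma r^\alpha}4.$$
Thus $\|Q(h)\|\le\sigma\|h\|^2$, and (9) gives (8) at every $u\in B_{2N}(0)$. Since $\|u_j\|\le2j+2$, Lemma 2.2 applies at each of $u_0,\dots,u_{N-1}$ until the procedure stops. If it stops at one of these points, the conclusion holds.

Suppose it does not. By Lemma 2.1(a), $\phi(p(u_0))\le\phi_*+1+4\sigma$. Hence
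$$\phi(p(u_N))\le\phi_*+2-N\gamma/16.$$
Let $T=(2N+2)^2$. Then $\|u_N/T\|\le1$, $\|Q(u_N)\|\le T$, and
$$p(0)+\nabla p(0)\frac{u_N}T=\frac{p(u_N)}T+\Big(1-\frac1T\Big)p(0)-\frac{Q(u_N)}T.$$
As $d(p(0))\le4\nu$, parts (a) and (c) of Lemma 2.1 give
$$\phi_*\le\phi(p(u_N))+\nu\ln T+4\nu+1.$$
Therefore $N\gamma/16\le3+4\nu+2\nu\ln(2N+2)$, which contradicts (4). □

**Theorem 2.1** *Let $\alpha\in[1/2,1]$, let $f$ be quadratic with $\|\nabla^2f\|\le M$, and let $r_0=d(f(x_0)-y)>0$. Assume that $r_0\le1$ or $\alpha=1/2$, and that $(\mathrm S_\alpha)$ holds with $U=B_{\Gamma r_0^\alpha}(x_0)$ and $\delta=r_0$.*

1. *Successive calls of the halving procedure, with $q=f$ and $r=r_0,r_0/2,\dots$, produce points $x_j\in U$ of residual at most $2^{-j}r_0$. These converge to a solution of (1) in $U$. Each call solves one convex problem and fewer than $N$ trust-region problems.*
2. *For a rational system and a fixed rational $\alpha$, a rational point of $U$ with residual at most $\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. In particular, $\alpha$ is tractable.*

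**Proof.** Since $\sum_{j\ge0}2^{-j\alpha}<4$, the ball used in each call lies in $U$, where $(\mathrm S_\alpha)$ implies (9). Assertion 1 follows from Proposition 2.1.

For a rational system, $\Lambda=\prod_i[l_i,1]$ with $l_i\in\{-1,0\}$. Take
$$F(\lambda)=-\sum_i\ln\big((\lambda_i-l_i)(1-\lambda_i)\big),\qquad\nu=2m.$$
The $i$-th component of $\nabla\phi(z)$ is the root in $(l_i,1)$ of $z_i=(1-\lambda_i)^{-1}-(\lambda_i-l_i)^{-1}$, and $\nabla^2\phi(z)$ is diagonal. Thus $\phi$, $\nabla\phi$ and $\nabla^2\phi$ can be evaluated to $P$ bits in time polynomial in $P$ and the length of $z$.

Only calls with $r>\varepsilon$ are needed, and all iterates stay in $U$. Hence all the norms $\|p(u)\|$ and $\|\nabla p(u)\|$ that occur are at most $2^{P_0}$, where $P_0$ is polynomial in the input length and $\log(1/\varepsilon)$. Step 1 is the approximate minimization of a convex function over a ball, which takes polynomial time [11, Section 4.3].

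In (6), replace $\lambda$ by a $P$-bit approximation, and round the diagonal of $\nabla^2\phi(z)$ down to nonnegative $P$-bit approximations. An exact solution of (6) remains feasible. A rational quadratic function can be minimized over a rational ellipsoid, with errors at most $2^{-P}$ in value and feasibility, in time polynomial in $P$ and the length of the data [4]. We do this and round the result to $2^{-P}\mathbb Z^n$. We round $u_0$ in the same way.

Feasible points of (6) satisfy $\|h\|\le\sqrt2$ and $\|Jh\|_z\le4\sqrt2\sigma$, and the optimal value is at most $-\gamma/4$. Each inequality in (7) therefore has a fixed relative margin. A single $P$, polynomial in $P_0$ and $\log(nm\chi)$, makes all the rounded steps admissible. Since $\rho$ is a power of two, all iterates have polynomial length. Their number is polynomial by (5). □

The hypothesis need not be checked in advance. If some problem (6) met during the run has value above $-\gamma/4$, then Lemma 2.2 shows that $(\mathrm S_\alpha)$ fails for the chosen $\kappa$.

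## 3 Uniform superlinear convergence

We now return to (2), solving its subproblem inexactly. If cost is ignored, the order $3\alpha$ is easy to obtain, because a solution at distance $O(r^\alpha)$ from $x_k$ has residual $O(r^{3\alpha})$ in the Taylor model. The point here is that this accuracy can be computed. We do not assume that the model satisfies $(\mathrm S_\alpha)$ or that (2) has an exact solution.

Let $f$ be $\mathcal C^2$ near $B_R(x^*)$. Assume that on this ball $\|\nabla^2f\|\le M$ and $\nabla^2f$ is Lipschitz with constant $L$. Put
$$\Theta=1+43\nu L\Gamma^3/\gamma,\qquad\bar r=\min\big\{\delta,\ (2\Theta)^{-4},\ (R/(12\Gamma))^2\big\}.$$
Given $x_k$ with residual $r_k>0$, apply the halving procedure to $q=A(\cdot,x_k)$, starting at $x_k$, with $r=r_k,r_k/2,\dots$ as long as $r>\Theta r_k^{3\alpha}$. Let $x_{k+1}$ be the last output. If $r_k=0$, set $x_{k+1}=x_k$.

**Theorem 3.1** *Assume in addition that $(\mathrm S_\alpha)$ holds with $U=B_R(x^*)$ and $\alpha\in[1/2,1]$. For every $y$ and every $x_0\in B_{R/2}(x^*)$ with $r_0\le\bar r$, the method is well defined. Every sequence that it generates converges to a solution $x$ of (1), and*
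$$r_{k+1}\le2\Theta r_k^{3\alpha},\qquad\|x-x_k\|\le4\Gamma r_k^\alpha. \tag{10}$$
*In particular, $\|x-x_0\|\le4\Gamma\|y-y_0\|^\alpha$ if $x_0$ solves (1) for the parameter $y_0$.*

*A residual of at most $\varepsilon\le1/16$ is reached after $O(\log\log(1/\varepsilon))$ evaluations of $(f,\nabla f,\nabla^2f)$ and at most $15\log_2(1/\varepsilon)$ calls of the halving procedure.*

**Proof.** Assume inductively that $r_{j+1}\le r_j/2$ and $\|x_{j+1}-x_j\|\le\Gamma r_j^\alpha$ for $j<k$. Then $\|x_k-x_0\|\le4\Gamma r_0^\alpha$. Since $6\Gamma r_0^\alpha\le R/2$, the ball $\Omega=B_{2\Gamma r_k^\alpha}(x_k)$ lies in $U$. On $\Omega$, Taylor's formula gives
$$\|f-q\|\le\frac43L\Gamma^3r_k^{3\alpha}\le\frac{\gamma\,\Theta r_k^{3\alpha}}{32\nu}. \tag{11}$$
In every call made at iteration $k$ we have $r>\Theta r_k^{3\alpha}$, so the right side of (11) is at most $\tau/8$.

The balls used in these calls lie in $B_{\Gamma r_k^\alpha}(x_k)$. The points $x'$ supplied by $(\mathrm S_\alpha)$ lie in $\Omega$, since $\kappa\tau^\alpha\le\Gamma r_k^\alpha$. Applying (11) at $x$ and $x'$ proves (9). Proposition 2.1 now gives
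$$\|x_{k+1}-x_k\|\le\Gamma r_k^\alpha,\qquad d(q(x_{k+1})-y)\le\Theta r_k^{3\alpha}.$$
Using (11) again, together with $2\Theta r_k^{1/4}\le1$, we obtain
$$r_{k+1}\le2\Theta r_k^{3\alpha}\le r_k^{5/4}\le r_k/2.$$
This completes the induction. Summing the step lengths proves convergence and (10). If $x_0$ solves (1) for $y_0$, then $r_0\le\|y-y_0\|$, which gives the stability estimate.

Iteration $k$ makes at most $1+2\log_2(1/r_k)\le3\log_2(1/r_k)$ calls. The numbers $\log_2(1/r_k)$ grow by a factor of at least $5/4$ at each iteration. Both counts follow. □

If $f(x^*)=0$, the theorem applies to all $(x_0,y)$ in a fixed neighborhood of $(x^*,0)$. For $\alpha=1$ we have $r_k\le\|f(x_k)-f(x)\|$, so (10) gives $\|x_{k+1}-x\|=O(\|x_k-x\|^3)$, the rate of [10].

The theorem also applies away from the vertex of a cone. Suppose that $0\in f(x^*)+D$ and that, for a linear splitting $Y=Y_1\times Y_2$, the set $D$ coincides near $v^*=-f(x^*)$ with
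$$\{(v_1,v_2)\mid v_2-\psi(v_1)\in K\},$$
where $\psi$ is $\mathcal C^3$ and $v_2^*=\psi(v_1^*)$. Polyhedra, second-order cones, semidefinite cones (by Schur complements) and their products have this form at every point. Locally, $y\in f(x)+D$ then reads
$$y_2\in f_2(x)+\psi(y_1-f_1(x))+K.$$
If $(f+D)^{-1}$ is pseudo-Hölder with exponent $\alpha$ at $(0,x^*)$, perturbing $y_2$ alone shows that this system satisfies $(\mathrm S_\alpha)$, with constants independent of small $y_1$.

## 4 Hardness below the exponent 1/2

In this section $K=\{0\}$, the space $Y$ has the $\ell_1$ norm, and $|\cdot|$ denotes the largest modulus of the entries of a real or complex vector.

Call a nonzero integer matrix $C$ with $l$ columns *balanced* if $Cv=0$ for some $v\in\{-1,1\}^l$. Deciding this is NP-hard even when the entries are written in unary. Indeed, the exact cover problem $C_0x=\mathbf 1$ with binary $x$ [13] is solvable exactly when $[\,C_0\mid C_0\mathbf 1-2\cdot\mathbf 1\,]$ is balanced.

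Let $H=l\|C\|_F^2+1$. For $\xi=(\xi_0,\hat\xi)\in\mathbb C\times\mathbb C^l$ and $u\in\mathbb C^{l+1}$, put
$$P(\xi)=\|C\operatorname{Re}\hat\xi\|_2^2+\|C\|_F^2\,\|\operatorname{Im}\hat\xi\|_2^2-\tfrac14|\xi_0|^2,\qquad u\cdot\xi=\operatorname{Re}\sum_j\bar u_j\xi_j.$$
Then
$$|P(\xi)-P(\xi')|\le H|\xi-\xi'|(|\xi|+|\xi'|),\qquad|u\cdot\xi|\le H|u||\xi|. \tag{12}$$
For $\beta\in(0,1]$, let $\Psi(\xi,u)=P(\xi)+\beta\,u\cdot\xi$. Define a real homogeneous quadratic map $g=(g_0,\dots,g_l)$ by
$$g_0=\beta\Psi,\qquad g_i=|\xi_i|^2-|\xi_0|^2\quad(1\le i\le l).$$

**Lemma 4.1** *(1) Suppose that $C$ is balanced. For every $(\xi,u)$, $\rho>0$ and $e\in\mathbb R^{l+1}$ with $|e|\le\beta^2\rho^2$, there is $(\xi',u')$ with*
$$g(\xi',u')=g(\xi,u)+e,\qquad|(\xi',u')-(\xi,u)|\le102H\rho.$$

*(2) Suppose that $C$ is not balanced. Then at every point*
$$g_0\ge-10H^2\beta\Big(\max_{i\ge1}|g_i|+\beta^2|u|^2\Big).$$

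**Proof.** (1) By homogeneity we may take $\rho=1$. The required value of $\Psi$ is $V=\Psi(\xi,u)+e_0/\beta$, where $|e_0/\beta|\le\beta$.

*Case $|\xi|\ge1$.* Move each $\xi_j$ along a ray that is perpendicular to $u_j$ and along which $|\xi_j|$ increases. A move of length $t$ raises $|\xi_j|^2$ by at least $t^2$. Stop when $|\xi_0|^2$ has gained $\beta^2$ and each $|\xi_i|^2$ has gained $\beta^2+e_i\in[0,2\beta^2]$.

The resulting $\xi'$ gives the required values of $g_1,\dots,g_l$, and
$$|\xi'-\xi|\le2\beta,\qquad|\xi'|\ge|\xi|,\qquad u\cdot\xi'=u\cdot\xi.$$
By (12), $|\Psi(\xi',u)-V|\le5\beta H|\xi'|$. Choose $j$ with $|\xi_j'|=|\xi'|$. Moving $u_j$ parallel to $\xi_j'$ by at most $5H$ makes $\Psi$ equal to $V$.

*Case $|\xi|<1$.* Keep $u$ fixed, and let $c_i=g_i(\xi,u)+e_i\in[-2,2]$ for $i\ge1$. With $T=100H$, the set
$$\Sigma=\{\xi'\mid3\le|\xi_0'|\le T,\ \ |\xi_i'|^2=|\xi_0'|^2+c_i\ \ (1\le i\le l)\}$$
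is homeomorphic to the product of an interval and a torus, so it is connected. All its points are within $102H$ of $\xi$. It suffices to show that $\Psi(\cdot,u)$ takes values on both sides of $V$ on $\Sigma$. Put $W=\beta\sum_j|u_j|$, so that $|V|\le H+W+1$.

If $W\ge18H$, take $|\xi_0'|=3$. All the moduli $|\xi'_j|$ then lie in $[2,4]$, so $|P(\xi')|\le16H$. We can choose the arguments so that $\beta\,u\cdot\xi'\ge2W$. Since $2W-16H\ge|V|$, the points $\xi'$ and $-\xi'$ have the required property.

If $W<18H$, then $|V|\le20H$. For any $\zeta$ whose entries all have modulus one, $\Sigma$ contains a point $\xi'$ with $|\xi'-T\zeta|\le1$. At this point
$$|\Psi(\xi',u)-T^2P(\zeta)|\le H(2T+1)+18H(T+1)\le T^2/4-20H.$$
If $v$ balances $C$, then $P(1,v)=-1/4$, whereas $P(1,\mathrm i,\dots,\mathrm i)\ge1/4$. These two choices of $\zeta$ give values on both sides of $V$.

(2) Put $\epsilon=\max_{i\ge1}|g_i|$ and $t=|\xi_0|$. There is $\xi'$ with all moduli equal to $t$ and $|\xi'-\xi|\le\sqrt\epsilon$. Let $v_i\in\{-1,1\}$ be a sign of $\operatorname{Re}\xi_i'$. Then $|tv_i-\operatorname{Re}\xi_i'|\le|\operatorname{Im}\xi_i'|$. Since $Cv$ is a nonzero integer vector,
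$$t\le\|C(tv)\|_2\le\|C\operatorname{Re}\hat\xi'\|_2+\|C\|_F\|\operatorname{Im}\hat\xi'\|_2.$$
Hence $P(\xi')\ge t^2/4$. With $a=\sqrt\epsilon+\beta|u|$, the bounds (12) give
$$\Psi(\xi,u)\ge t^2/4-2Hat-Ha^2\ge-5H^2a^2\ge-10H^2(\epsilon+\beta^2|u|^2).\qquad\square$$

For balanced $C$, the map $g$ thus satisfies $(\mathrm S_{1/2})$ with a constant of order $1/\beta$. When $\alpha<1/2$, this gives $(\mathrm S_\alpha)$ at small scales with a constant independent of $\beta$. The next lemma supplies stability at the larger scales while having little effect near the origin.

For $k\ge2$ and $c\in(0,1]$, define $E:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ by
$$E_j(a,b)=a_jb_j-c\,a_{j+1}\quad(j<k),\qquad E_k(a,b)=a_kb_k.$$

**Lemma 4.2** *(1) Let $0<\rho\le1$. Suppose that $|e_j|\le\rho^k$ for $j<k$ and $|e_k|\le\min\{\rho^2,\rho^{k+1}/c^{k-1}\}$. Then for every $(a,b)$ there is $(a',b')$ with $E(a',b')=E(a,b)+e$ and $|(a',b')-(a,b)|\le2\rho$.*

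*(2) If $|(a,b)|\le R\le c$, then $|E_k|\le R^{k+1}/c^{k-1}+(R/c)\sum_{j<k}|E_j|$.*

**Proof.** Moving two real numbers by at most $t_1$ and $t_2$ can change their product by any amount in $[-t_1t_2,t_1t_2]$. Indeed, the mean change is $t_1t_2$ at the two ends of one diagonal of the rectangle and $-t_1t_2$ at the ends of the other, and the rectangle is connected.

Let $\vartheta=\min\{1,\rho/c\}\ge\rho$ and $\rho_j=\rho\vartheta^{j-1}$. For $j=k,k-1,\dots,1$, we move $a_j$ by at most $\rho_j$ and $b_j$ by at most $2\rho$. The required change of $a_kb_k$ has modulus at most $\rho\rho_k$. For $j<k$, the required change of $a_jb_j$ is $e_j+c(a_{j+1}'-a_{j+1})$, whose modulus is at most $\rho^k+c\vartheta\rho_j\le2\rho\rho_j$. This proves (1).

Assertion (2) follows by induction from $|a_1b_1|\le R^2$ and
$$|a_{j+1}b_{j+1}|\le(R/c)\big(|a_jb_j|+|E_j|\big).\qquad\square$$

**Theorem 4.1** *For every rational $\alpha\in(0,1/2)$ there is $\alpha'\in(0,\alpha)$ with the following property. Consider rational systems with $K=\{0\}$, $x_0=0$, $f(0)=0$ and $r=\|y\|\le1$ that satisfy $\kappa r^\alpha\le r^{\alpha'}$ and $(\mathrm S_\alpha)$ with $U=X$, $\delta=1$. Unless P = NP, no polynomial-time algorithm finds, for every such system, a point $x$ with*
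$$\|f(x)-y\|\le r/2,\qquad\|x\|\le r^{\alpha'}. \tag{13}$$
*This remains true if $r$ is required to be smaller than any fixed inverse polynomial in $n,m,M,\kappa$.*

**Proof.** Let $\omega=1/\alpha>2$ and $k=\lfloor\omega\rfloor$. Fix a rational $\eta\in(0,1)$ with $\eta(k+1)>\omega$. For $\theta\in(0,1)$, set
$$\beta=\theta^\omega,\qquad s=\beta^{2/(\omega-2)},\qquad c=s^{(k+1-\omega)/(k-1)},\qquad r=(\theta s)^\omega,\qquad R=\theta^\eta s.$$
These numbers are fixed positive rational powers of $\theta$, and $r^\alpha<R\le s\le c\le1$. Hence $R=r^{\alpha'}$ for some $\alpha'\in(0,\alpha)$ that depends only on $\alpha$ and the fixed $\eta$.

Given $C$, take the variables $x=(\xi,u,a^0,b^0,\dots,a^l,b^l)$. Let $f$ have the components
$$g_i(\xi,u)+E_k(a^i,b^i)\quad\text{and}\quad E_j(a^i,b^i)\qquad(0\le i\le l,\ 1\le j<k).$$
Thus $n=(2k+4)(l+1)$ and $m=k(l+1)$. Let $y$ equal $-r$ in the component containing $g_0$ and vanish elsewhere. The part of degree two of each component is bounded by $3H\|x\|^2$, so we may take $M=6Hm$. Put $\kappa=102Hn$. None of $n,m,M,\kappa$ depends on $\theta$.

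Choose $\theta=Z^{-D}$ with an integer $Z\ge\kappa$. Here $D$ is a fixed integer that clears the denominators of all the exponents and is large enough that
$$\theta^\eta,\quad\theta^{1-\eta},\quad\theta^{\eta(k+1)-\omega}\ \le\ 1/Z. \tag{14}$$
For polynomially bounded $Z$, the system is rational and can be built in polynomial time. A suitable such $Z$ also makes $r$ smaller than any prescribed inverse polynomial.

*Suppose that $C$ is balanced.* Let $0<\|w\|\le1$ and $\rho=\|w\|^\alpha$. Each entry of $w$ has modulus at most $\rho^\omega\le\rho^k$.

- If $\rho\le s$, then $\rho^\omega\le\beta^2\rho^2$. Lemma 4.1(1) realizes the required changes in the components containing the $g_i$. Lemma 4.2(1), with $e_k=0$, realizes the others.
- If $\rho\ge s$, then $\rho^{k+1}/c^{k-1}=\rho^\omega(\rho/s)^{k+1-\omega}\ge\rho^\omega$. Lemma 4.2(1) realizes all the changes, with $(\xi,u)$ fixed.

In both cases no coordinate moves by more than $102H\rho$. Hence $(\mathrm S_\alpha)$ holds on $X$ with $\delta=1$. Also $\kappa r^\alpha=\kappa\theta^{1-\eta}R\le R$. The system therefore belongs to the class in the statement, and it has an exact solution of norm at most $R$.

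*Suppose that $C$ is not balanced*, and that $x$ satisfies (13). Lemma 4.2(2) and (14) give
$$|E_k(a^i,b^i)|\le\theta^{\eta(k+1)-\omega}r+\theta^\eta r/2\le r/4.$$
Therefore $|g_i|\le r$ for $i\ge1$, and $g_0\le-r/4$. On the other hand, $\beta\le\theta^{2\eta}$ and $\beta^3R^2=\theta^{2\eta}r$. Lemma 4.1(2) then gives
$$g_0\ge-10H^2(\beta r+\beta^3R^2)\ge-20H^2r/Z^2>-r/4,$$
a contradiction.

We can thus decide whether $C$ is balanced by running the supposed algorithm up to its time bound and testing (13). □

Theorem 4.1 concerns points near $x_0$ and makes no claim about distant solutions. It shows that below $1/2$ an efficient method must lose part of the Hölder exponent itself, unless P = NP.

**Theorem 4.2** *Every rational $\alpha\in[1/2,1]$ is tractable. Unless P = NP, no rational $\alpha\in(0,1/2)$ is tractable.*

**Proof.** The first assertion is contained in Theorem 2.1. For the second, given $\Pi$, take $r$ in Theorem 4.1 so small that $r\le1/\Pi$ and $\Pi r^\alpha\le r^{\alpha'}$. Then (3) with $\varepsilon=r/2$ implies (13). □

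The same construction shows that some power of the condition number is unavoidable in the stability constant (5). Let $\alpha=1/2$ and $f=g$, with $y=(-r,0,\dots,0)$, $M=6Hm$ and $\kappa=102Hn/\beta$. If $C$ is balanced, Lemma 4.1(1) gives $(\mathrm S_{1/2})$. If it is not, and $20H^2\beta\le1$, Lemma 4.1(2) shows that every point of residual at most $r/2$ satisfies
$$\|x\|\ge\beta^{-3/2}\sqrt r/(7H).$$
For fixed $j$ we have $\kappa\chi^{1/5}(nm)^j\le\beta^{-7/5}H^{O(1)}$. Take $1/\beta$ to be a sufficiently high fixed power of $H$. It follows that, unless P = NP, no polynomial-time algorithm achieves assertion 2 of Theorem 2.1 with $\kappa\chi^{1/5}(nm)^j$ in place of $\Gamma$.

## References

[1] A.A. Ahmadi, A. Chaudhry, J. Zhang, Higher-order Newton methods with polynomial work per iteration, arXiv:2311.06374.

[2] M. Ahookhosh, F.J. Aragón Artacho, R.M.T. Fleming, P.T. Vuong, Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity, arXiv:1703.07461.

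[3] E. Bednarczuk, O. Brezhneva, K. Leśniewski, A. Prusińska, A. Tret'yakov, Towards nonlinearity. The p-regularity theory. Applications and developments, arXiv:2501.07671.

[4] D. Bienstock, A note on polynomial solvability of the CDT problem, SIAM J. Optim., 26 (2016), p. 488–498.

[5] A.L. Dontchev, Uniform convergence of the Newton method for Aubin continuous maps, Serdica Math. J., 22 (1996), p. 385–398.

[6] P. Dvurechensky, M. Staudigl, Hessian barrier algorithms for non-convex conic optimization, arXiv:2111.00100.

[7] H. Frankowska, Some inverse mapping theorems, Ann. Inst. H. Poincaré Anal. Non Linéaire, 7 (1990), p. 183–234.

[8] H. Frankowska, M. Quincampoix, Hölder metric regularity of set-valued maps, Math. Program., 132 (2012), p. 333–354.

[9] M. Geoffroy, S. Hilout, A. Piétrus, Acceleration of convergence in Dontchev's iterative method for solving variational inclusions, Serdica Math. J., 29 (2003), p. 45–54.

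[10] M.H. Geoffroy, S. Hilout, A. Piétrus, Stability of a cubically convergent method for generalized equations, Set-Valued Anal., 14 (2006), p. 41–54.

[11] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[12] C. He, Z. Lu, A Newton-CG based barrier method for finding a second-order stationary point of nonconvex conic optimization with complexity guarantees, arXiv:2207.05697.

[13] R.M. Karp, Reducibility among combinatorial problems, in Complexity of Computer Computations, Plenum, 1972, p. 85–103.

[14] A. Kontogiannis, A. Pagourtzis, I. Panageas, The computational landscape of constrained cubic regularization and quadratic programming, arXiv:2612.28880.

[15] C.-P. Lee, S.J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470.

[16] A. Montanari, E. Subag, Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions, arXiv:2306.13326.

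[17] K.G. Murty, S.N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Math. Program., 39 (1987), p. 117–129.

[18] Yu. Nesterov, Barrier subgradient method, Math. Program., 127 (2011), p. 31–56.

[19] Yu. Nesterov, Lectures on Convex Optimization, 2nd ed., Springer, 2018.

[20] Yu. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.

[21] S.M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, Numer. Math., 19 (1972), p. 341–347.

[22] T. Roubal, Anisotropic higher-order semiregularity of degenerate generalized equations, arXiv:2607.29114.

[23] Y. Ye, On affine scaling algorithms for nonconvex quadratic programming, Math. Program., 56 (1992), p. 285–300.
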